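\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{On the Size of Kronecker Sketches for Sparse Tensors\\ of Any Order and Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kronecker sketch compresses a tensor by applying one matrix along each mode. Dasarathy, Shah, Bhaskar and Nowak showed that a square matrix with sparse rows and columns can be recovered from such a sketch. They left open the case of higher-order tensors and the right sketch dimensions for rectangular matrices. We study both questions by placing a cardinality constraint on every axis-parallel slice and certifying recovery through the linear programming relaxation of these overlapped constraints. For $p_1\times\dots\times p_r$ tensors of any fixed order, we give one sketch with $O(b_t\log(ep_t/b_t))$ rows in mode $t$. From it, $\ell_1$ minimization recovers the tensors on every support that \emph{any} sketch with $b_t$ rows could handle, even a sketch designed for that support. The overhead is optimal in every mode. For matrices with polynomially sparse rows and columns and any total budget, we determine all feasible pairs of sketch dimensions up to constants. This second result rests on a matrix version of Gordon's escape theorem. We close with applications to cumulant sketching and associative memories.
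\end{abstract}

\section{Introduction}

Kronecker products arise whenever features are compressed before their interactions are measured. If a random vector is multiplied by $A$, its covariance $X$ becomes $AXA^\top$, and its higher cumulants are multiplied by $A$ along every mode. In general one observes
\[
\cA X,\qquad \cA=A_1\otimes\dots\otimes A_r,\quad A_t\in\R^{m_t\times p_t},\quad X\in\R^{p_1\times\dots\times p_r},
\]
and estimates a sparse $X$ by
\begin{equation}\label{eq:bp}
\min_{X'}\ \|X'\|_1\quad\text{subject to}\quad \cA X'=\cA X,
\end{equation}
where $\|\cdot\|_1$ is the entrywise norm. We assume $p_t\ge2$ and put $p=\max_tp_t$. For $T\subseteq[r]$ we write $p_T=\prod_{t\in T}p_t$, and likewise $m_T$ and $b_T$.

The total number of nonzeros does not decide whether \eqref{eq:bp} succeeds. A matrix supported on one column, for example, is seen through only $m_1$ independent measurements. There is an obstruction of this kind for every set of modes, which suggests the following model.

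\begin{definition}\label{def:slice}
{\bf (Slice Cardinality Structure)} For $T\subseteq[r]$, the $T$-slice through an index $x$ is the set $g_T(x)$ of indices that agree with $x$ outside $T$. Let $d=(d_T)_{T\ne\emptyset}$ be positive integer budgets.
\begin{itemize}
\item A support $\Omega$ is admissible if each $T$-slice contains at most $d_T$ of its points.
\item The approximation error is $e_d(X)=\min\{\|X_{\Omega^c}\|_1:\Omega\text{ admissible}\}$.
\item A sketch is $K$-stable for $d$ if some decoder maps $\cA X$ to an $\hat X$ with $\|\hat X-X\|_1\le Ke_d(X)$, for all $X$ simultaneously.
\end{itemize}
\end{definition}

For $r=2$ there is a column budget $d_1$, a row budget $d_2$ and a total budget $k=d_{\{1,2\}}$. This is the three-view cardinality structure of \citet{yang}. The question of how large a stable sketch must be comes up in several settings.
\begin{itemize}
\item {\bf Covariance and cumulant sketching.} Variables are pooled before they are recorded, and one wants to know which pairs or tuples interact.
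\item {\bf Graph and hypergraph sketching.} Vertices are merged into overlapping groups, and only edge counts between groups are kept. The budgets bound degrees and codegrees.
\item {\bf Associative memory.} The columns of the $A_t$ are frozen embeddings, and a trainable multilinear form must recognize a set of facts.
\end{itemize}

\citet{dasarathy} treated square matrices. In their Section~1.2 they ask for the right scaling of the sketch dimensions for rectangular matrices, and they leave tensors to future work.

We work in the null space of $\cA$, where recovery is certified by assigning a price to every slice. The prices can be read as dual variables of a linear program (LP) like the one that \citet{yang} use for optimization over overlapped cardinality constraints.

This gives two results. First, for every order, a product of expanders designed for sparsities $b_1,\dots,b_r$ is stable for the budgets $d_T=b_T$, and its size is optimal in each mode. For arbitrary budgets it follows that the counting conditions $m_T\ge d_T$ are sufficient up to logarithms. Second, for matrices with arbitrary budgets, Gaussian factors need only
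\[
m_1\gtrsim d_1\log p,\qquad m_2\gtrsim d_2\log p,\qquad m_1m_2\gtrsim k\log p.
\]
All three conditions are necessary when rows and columns are polynomially sparse.

\section{Related Works}

Kronecker compressed sensing was studied by \citet{jokar} and \citet{duarte}. For unstructured supports, the product tolerates no more nonzeros than its weakest factor. Sparsities are known to multiply for supports inside a small product set \citep{caiafa} and for hierarchically sparse supports \citep{roth}. Both classes are admissible for the budgets $b_T$. Both also allow only $b_1$ distinct first coordinates, so they exclude a long diagonal.

The closest work is \citep{dasarathy}. It shows that a fixed $p\times p$ matrix with $d$ nonzeros per row and column is recovered by \eqref{eq:bp} with high probability, using random binary factors with $O(\sqrt{dp}\log p)$ rows. Rectangular matrices are padded to squares. Our guarantees hold for all inputs at once, and the tensor theorem is deterministic given the expanders.

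Our one-mode estimate adapts the collision counting of \citet{berinde}. Expanders for other structured supports appear in \citep{bah}. The conditions $m_T\ge d_T$ are the multiplicative form of the Slepian--Wolf region \citep{slepian}. Our passage from one mode to many is modeled on distributed compression with conductors, as in \citet{bauwens}. There the goal is to identify one tuple of strings, whereas we control a signed superposition of tuples. Product expansion of codes \citep{kalachev} is a related notion over finite fields. Our lower bound uses the volume argument of \citep{doba}.

As noted in \citep{dasarathy}, Gordon's theorem \citep{gordon} does not apply to the null space of a Kronecker product. The usual substitute is the chaining bound of \citet{kmr}. We instead combine Talagrand's transport inequality \citep{talagrand} with a Gaussian shift, in the spirit of the dual Sudakov inequality \citep{pajor}. \citet{bednorz} recently used an adaptive Gaussian experiment to prove a different estimate for Gaussian chaos.

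\section{Preliminary: Expanders, Transport and Sparsification}

This section collects the results that we quote. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. We write $\sigma_l$ for the $l$-th largest singular value. We freely use Gaussian concentration, and the standard singular value and restricted isometry bounds for Gaussian matrices \citep[Chapters 8 and 9]{foucart}.

A bipartite graph with left degree $\delta$ is an \emph{$(s,\eta)$-expander} if every set $S$ of at most $s$ left vertices has at least $(1-\eta)\delta|S|$ neighbors. Its \emph{matrix} is the adjacency matrix divided by $\delta$, with one column per left vertex.

\begin{proposition}[see \citep{berinde}]\label{prop:exp}
For $1\le s\le p/2$ and $0<\eta<1/2$ there is an $(s,\eta)$-expander with $p$ left vertices and $O(\eta^{-2}s\log(p/s))$ right vertices.
\end{proposition}

For $s>p/2$ we use the identity matrix, which has fewer than $2s$ rows.

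\begin{proposition}[\citep{talagrand}]\label{prop:tal}
Let $h$ be a random vector whose law has relative entropy $K<\infty$ with respect to the standard Gaussian law. The Knothe--Rosenblatt map sends $h$ to a standard Gaussian vector $g$ with $\E\|h-g\|^2\le2K$.
\end{proposition}

This map is built from conditional distribution functions, so it can be applied measurably to conditional laws.

\begin{proposition}[{\citep[Section 4]{cnw}}]\label{prop:cnw}
If $\|V\|_{\rm op}\le1$ and $\|V\|_F^2\le K$ with $K\ge1$, then some diagonal matrix $\Pi$ with $O(K)$ nonzeros satisfies $\|V^\top\Pi^2V-V^\top V\|_{\rm op}\le1/2$.
\end{proposition}

\section{Size of Kronecker Sketches}

This section reduces recovery to finding prices, and then finds them for two kinds of sketches. The proofs are in the supplementary material.

\subsection{LP Relaxation}

For weights $w\ge0$, finding the heaviest admissible support is an integer program with one constraint per slice. The dual of its LP relaxation gives the following bound.

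\begin{lemma}\label{lem:lp}
For every $T\neq\emptyset$, give each $T$-slice $g$ a price $\pi_g\ge0$ and put $d_g=d_T$. Let $\pi(x)=\sum_{g\ni x}\pi_g$. Every admissible $\Omega$ satisfies
\[
\sum_{x\in\Omega}w(x)\le\sum_gd_g\pi_g+\sum_x[w(x)-\pi(x)]_+.
\]
For $r=2$, the maximum of the left side over $\Omega$ equals the minimum of the right side over prices.
\end{lemma}

The equality comes from the total unimodularity theorem of \citet{yang}. It shows that, for matrices, nothing is lost by looking only for price certificates. Our proofs construct such certificates and then need just the inequality, which holds in every order. Taking $w=|Z|$ connects it to the usual null space argument.

\begin{lemma}\label{lem:nsp}
If $\|Z_\Omega\|_1\le\frac16\|Z\|_1$ for all $Z\in\ker\cA$ and all admissible $\Omega$, then every solution of \eqref{eq:bp} satisfies $\|\hat X-X\|_1\le3e_d(X)$. Suppose further that all $Z$ and all admissible $\Omega$ satisfy
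\begin{equation}\label{eq:robust}
\|Z_\Omega\|_1\le\tfrac16\|Z\|_1+\tfrac32\|\cA Z\|_1.
\end{equation}
Then, given $Y=\cA X+\Xi$, every minimizer of $\|X'\|_1+3\|\cA X'-Y\|_1$ satisfies
\[
\|\hat X-X\|_1\le3e_d(X)+9\|\Xi\|_1.
\]
\end{lemma}

\subsection{A Universal Sketch for Tensors of Any Order}

\begin{theorem}\label{thm:tensor}
Let $1\le b_t\le p_t$ be integers, $\eta=1/(1000\,r2^r)$ and $s_t=10rb_t/\eta$. For each $t$, let $A_t$ be the matrix of any $(s_t,\eta)$-expander. Then \eqref{eq:robust} holds for the budgets $d_T=b_T$. In particular, there is a $3$-stable sketch, decoded by \eqref{eq:bp}, with
\[
m_t=O\big(r^48^r\,b_t\log(ep_t/b_t)\big)\qquad(t=1,\dots,r).
\]
\end{theorem}

The factors need not be independent, and they may be equal. The price of a $T$-slice is its $\ell_1$ mass divided by $\prod_{t\in T}\eta s_t$. We show that entries larger than their price usually dominate the measurements in which they take part.

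\paragraph{Universality.} Suppose that some Kronecker sketch with $b_t$ rows in mode $t$ is injective on the tensors supported on $\Omega$. Its restriction to a $T$-slice has rank at most $b_T$, so $\Omega$ is admissible for the budgets $b_T$. The single sketch of Theorem~\ref{thm:tensor} therefore handles every such $\Omega$, and its decoder does not need to know $\Omega$.

\paragraph{Optimality.} Put $d_\emptyset=1$, and call $d$ \emph{reduced} if $d_U\le d_T\le d_Up_{T\setminus U}$ whenever $U\subseteq T$. Lowering a budget to repair one of these inequalities does not change the admissible supports. Hence every budget vector is equivalent to a reduced one.

\begin{theorem}\label{thm:lower}
If a Kronecker sketch is $K$-stable for reduced budgets $d$, then
\[
m_T\ge c_K2^{-r}\,d_T\log(ep_T/d_T)\qquad\text{for all }T\ne\emptyset,
\]
where $c_K>0$ depends only on $K$.
\end{theorem}

The budgets $b_T$ are reduced. Taking $T=\{t\}$ shows that, for fixed $r$, every dimension in Theorem~\ref{thm:tensor} is optimal up to a constant, whatever factors and decoder are used.

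\paragraph{Arbitrary Budgets.} Suppose that $m_t\le p_t$ and $m_T\ge(C_r\log p)^{|T|}d_T$ for all $T$, with $C_r$ large enough in terms of $r$. Theorem~\ref{thm:tensor} with $b_t=\lceil m_t/(C_r\log p)\rceil$ gives a sketch with at most $m_t$ rows in mode $t$ that is $3$-stable for $d$. Together with Theorem~\ref{thm:lower}, this determines the feasible dimensions up to logarithms for every order, shape and budget vector.

\subsection{Sharp Dimensions for Rectangular Matrices}

For matrices we can remove the remaining logarithm by using Gaussian factors. The tool is the following general result. For a set $\cY$ of $n\times p$ matrices of Frobenius norm one, define
\[
w(\cY)^2=\E\sup_{Y\in\cY}\|YH^\top\|_F^2,\qquad H\in\R^{n\times p}\text{ standard Gaussian}.
\]

\begin{theorem}\label{thm:escape}
Let $G\in\R^{m\times p}$ be standard Gaussian with $m\ge Cw(\cY)^2$. With probability at least $1-e^{-cm}$, all $Y\in\cY$ satisfy $\|YG^\top\|_F\ge c\sqrt m$.
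\end{theorem}

For $n=1$ this is Gordon's theorem up to constants. For larger $n$, the proof treats the singular directions of $Y$ one at a time and weights each by its squared singular value. This avoids any loss from the number of scales in the spectrum.

\begin{theorem}\label{thm:matrix}
Let $r=2$, and let $A_1,A_2$ be independent standard Gaussian matrices with $m_t\le p_t$ and
\[
m_1\ge Cd_1\log p,\qquad m_2\ge Cd_2\log p,\qquad m_1m_2\ge Ck\log p.
\]
With probability at least $1-Ce^{-c\min(m_1,m_2)}$, for all $X$, every solution of \eqref{eq:bp} satisfies $\|\hat X-X\|_1\le3e_d(X)$.
\end{theorem}

Suppose that the budgets are reduced and $d_t\le p_tp^{-\gamma}$ for $t=1,2$ and a fixed $\gamma>0$. Then $k\le p_1p_2p^{-\gamma}$. By Theorem~\ref{thm:lower}, all three conditions are necessary up to constants depending on $\gamma$. For large $p$, the least number of measurements is therefore
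\[
m_1m_2=\Theta\big(k\log p+d_1d_2\log^2p\big).
\]
The first term is what an unstructured sketch would need, and the second is the whole cost of the Kronecker structure. For example, a $\sqrt p\times p$ matrix with $O(1)$ nonzeros per row and column needs $\Theta(\sqrt p\log p)$ measurements. The padding bound of \citep{dasarathy} gives $O(p\log^2p)$.

\section{Applications}

\subsection{Application in Cumulant and Hypergraph Sketching}

Let $X$ be the order-$r$ cumulant tensor of $\xi\in\R^p$, with $r$ fixed. Suppose that fixing any one index leaves at most $D$ nonzeros. The support is then admissible for $b_t=\min\{p,\lceil\max(D,(pD)^{1/r})\rceil\}$. The cumulant of $A\xi$ is $A^{\otimes r}X$. By Theorem~\ref{thm:tensor},
\[
O\big(\max\{D,(pD)^{1/r}\}\log p\big)
\]
fixed pools of variables determine every such $X$. Lemma~\ref{lem:nsp} bounds the effect of estimation error in the pooled cumulant. The same bound applies to $r$-uniform hypergraphs of maximum degree $D$.

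\subsection{Application in Associative Memory}

Results for linear associative memories \citep{nichani,barnfield} store a one-to-one association that is fixed before the embeddings are drawn. Our theorems give embeddings that serve all admissible relations at once. Write $a^t_i$ for column $i$ of $A_t$.

\begin{corollary}\label{cor:memory}
Take the factors of Theorem~\ref{thm:tensor}, or those of Theorem~\ref{thm:matrix} with the probability stated there. For every admissible $\Omega$ there is $W\in\R^{m_1\times\dots\times m_r}$ such that
\[
\big|\ip{W}{a^1_{x_1}\otimes\dots\otimes a^r_{x_r}}-\mathbf 1_\Omega(x)\big|\le\tfrac16\qquad\text{for all }x.
\]
\end{corollary}

\section{Conclusion}

We have shown that overloaded slices are, up to logarithms, the only obstruction to recovery from Kronecker sketches. The bounds are tight up to constants for product budgets in every fixed order, and for all polynomially sparse budgets in order two. For $r\ge3$ and general budgets, a polylogarithmic gap remains: our sufficient condition has $\log^{|T|}p$ where the necessary one has a single logarithm. We also do not know whether Gaussian factors work for $r\ge3$, or whether the exponential dependence on $r$ is needed.

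\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}

We use summation by parts several times, in the following form. If $\sum_{j\le l}a_j\le Kl$ for all $l$, and $u_1\ge u_2\ge\dots\ge0$, then
\begin{equation}\label{eq:abel}
\sum_lu_la_l\le K\sum_lu_l.
\end{equation}

\section{Proof of Lemmas~\ref{lem:lp} and~\ref{lem:nsp}}

For Lemma~\ref{lem:lp}, sum $w(x)\le\pi(x)+[w(x)-\pi(x)]_+$ over $\Omega$. Each price $\pi_g$ is counted at most $d_g$ times. The minimum of the right side is the dual value of
\[
\max\Big\{\ip wz:\ 0\le z\le1,\ \sum_{x\in g}z(x)\le d_g\text{ for all }g\Big\}.
\]
For $r=2$ the constraints come from two families of disjoint groups and one global group. All vertices of such a polytope are integral \citep[Theorem 2]{yang}, so LP duality gives the equality.

For Lemma~\ref{lem:nsp}, let $\Omega$ attain $e_d(X)$ and put $Z=\hat X-X$. The triangle inequality on $\Omega$ and on $\Omega^c$ gives
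\[
\|\hat X\|_1\ge\|X\|_1-2e_d(X)+\|Z\|_1-2\|Z_\Omega\|_1.
\]
For \eqref{eq:bp} we have $\cA Z=0$ and $\|\hat X\|_1\le\|X\|_1$, so $\frac23\|Z\|_1\le2e_d(X)$. For the penalized program, optimality gives $\|\hat X\|_1+3\|\cA Z\|_1\le\|X\|_1+6\|\Xi\|_1$. With \eqref{eq:robust}, this yields $\frac23\|Z\|_1\le2e_d(X)+6\|\Xi\|_1$. \qed

\section{Proof of Theorem~\ref{thm:tensor}}

We begin with one mode. For a right vertex $y$, let $\Gamma(y)$ be its set of left neighbors.

\begin{lemma}\label{lem:one}
Let $\nu$ be a probability distribution on the left vertices of an $(s,\eta)$-expander. Draw $i\sim\nu$ and a uniform neighbor $y$ of $i$. For every $\epsilon>0$, with probability at least $1-4\eta(1+1/\epsilon)$,
\[
\nu(\Gamma(y))\le\max\{(1+\epsilon)\nu(i),\ 1/(\eta s)\}.
\]
\end{lemma}

\begin{proof}
Order the left vertices so that $\nu(1)\ge\nu(2)\ge\cdots$. Let $R=\{y:\nu(\Gamma(y))>1/(\eta s)\}$. Since $\sum_y\nu(\Gamma(y))=\delta$, we have $|R|\le\eta\delta s$. Call an edge $(i,y)$ \emph{late} if $i\neq\min\Gamma(y)$, and let $a_i$ count the late edges from $i$ into $R$.

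For $j\le s$, the number of late edges leaving $[j]$ is $\delta j$ minus the number of neighbors of $[j]$. This is at most $\eta\delta j$. By expansion, any set of at most $s$ left vertices sends at most $|R|+\eta\delta s\le2\eta\delta s$ edges into $R$. For $j>s$, we split $[j]$ into $\lceil j/s\rceil\le2j/s$ such sets. In both cases $\sum_{i\le j}a_i\le4\eta\delta j$, and \eqref{eq:abel} gives
\[
\sum_i\nu(i)a_i\le4\eta\delta.
\]

The edge $(i,y)$ is drawn with probability $\nu(i)/\delta$, and the claim can fail only if $y\in R$. Late edges into $R$ have total probability at most $4\eta$. If the claim fails on the one edge $(i,y)$ at $y$ that is not late, then $\nu(i)$ is less than $1/\epsilon$ times the mass of the late edges at $y$. Such edges have total probability at most $4\eta/\epsilon$.
\end{proof}

We now prove the theorem. Normalize $\|Z\|_1=1$, and put $\mu=|Z|$ and $\epsilon=1/(10r)$. Draw $x\sim\mu$. Given $x$, draw independent uniform neighbors $y_t$ of $x_t$ in the $r$ expanders. For $0\le t\le r$ and $T\subseteq[t]$, let $Q_{t,T}$ be the box whose side in mode $u$ is
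\[
[p_u]\ \text{ if }u\in T,\qquad \{x_u\}\ \text{ if }u\in[t]\setminus T,\qquad \Gamma(y_u)\ \text{ if }u>t.
\]
Thus $Q_{0,\emptyset}$ is the set of entries summed by measurement $y$, and $Q_{r,T}=g_T(x)$.

Fix $t\in[r]$ and $T\subseteq[t-1]$. Condition on $(x_u)_{u\in[t-1]\setminus T}$ and $(y_u)_{u>t}$. These determine the box $Q=Q_{t,T\cup\{t\}}$. Since the graphs are left regular, the conditional law of $x$ is $\mu$ restricted to $Q$ and normalized. The vertex $y_t$ is still a uniform neighbor of $x_t$. The conditional law $\nu$ of $x_t$ satisfies
\[
\nu(x_t)=\mu(Q_{t,T})/\mu(Q),\qquad \nu(\Gamma(y_t))=\mu(Q_{t-1,T})/\mu(Q).
\]
By Lemma~\ref{lem:one}, except with probability $44r\eta$,
\[
\mu(Q_{t-1,T})\le\max\Big\{(1+\epsilon)\mu(Q_{t,T}),\ \frac{\mu(Q_{t,T\cup\{t\}})}{\eta s_t}\Big\}.
\]
There are $2^r-1$ pairs $(t,T)$, so all these inequalities hold with probability at least $0.95$. Call $(x,y)$ \emph{good} in that case. Chaining them and using $(1+\epsilon)^r\le1.11$, a good pair satisfies
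\begin{equation}\label{eq:cell}
\mu(Q_{0,\emptyset})\le1.11\max_{T\subseteq[r]}\frac{\mu(g_T(x))}{\prod_{t\in T}\eta s_t}.
\end{equation}

For $T\ne\emptyset$, give each $T$-slice the price $\pi_g=\mu(g)/\prod_{t\in T}\eta s_t$. The $T$-slices partition the indices and $\eta s_t=b_t/\epsilon$, so
\[
\sum_gd_g\pi_g=\sum_{T\ne\emptyset}\epsilon^{|T|}\le0.11.
\]

Let $F=\{x:\mu(x)>\pi(x)\}$. If $(x,y)$ is good and $x\in F$, the maximum in \eqref{eq:cell} is attained at $T=\emptyset$. The other entries of measurement $y$ then have total mass at most $0.11\mu(x)$. In particular, each $y$ has at most one such $x$, and
\[
|(\cA Z)_y|\ge0.89\,\mu(x)/(\delta_1\cdots\delta_r),
\]
where $\delta_t$ are the left degrees. The pair $(x,y)$ is drawn with probability $\mu(x)/(\delta_1\cdots\delta_r)$. Summing over these pairs gives $\|\cA Z\|_1\ge0.89(\mu(F)-0.05)$. Lemma~\ref{lem:lp} now yields
\[
\mu(\Omega)\le0.11+\mu(F)\le0.16+1.13\|\cA Z\|_1,
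\]
which implies \eqref{eq:robust}. The bound on $m_t$ follows from Proposition~\ref{prop:exp}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix a $T$-slice and put $h=\lceil d_T/2^{r+1}\rceil$ and $u=p_T/h$. Then $u\ge\max\{2,p_T/d_T\}$. We choose $h$ points of the slice in turn.

Suppose that $j<d_T/2^{r+1}$ points have been chosen. For each $U\subsetneq T$, including $U=\emptyset$, at most $j/d_U$ of the $U$-slices are full. They cover at most $jp_U/d_U\le p_T/2^{r+1}$ points, because $d$ is reduced. So at least $p_T/2$ choices remain. The constraints for $U\not\subseteq T$ hold automatically, since $d_{U\cap T}\le d_U$. Choosing signs as well, we obtain at least $p_T^h/h!\ge u^h$ tensors with $h$ entries $\pm1$ and admissible support.

At most $(2eu/\theta)^{\theta h}$ of these lie within Hamming distance $\theta h$ of a given one. For a small absolute $\theta>0$ this is at most $u^{h/2}$. Hence at least $u^{h/2}$ of them have pairwise $\ell_1$ distance greater than $\theta h$.

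Equip the range of $\cA$ with the norm $|y|=\min\{\|E\|_1:\cA E=y\}$. Take two of the selected tensors $X,X'$, and let $\cA E=\cA(X-X')$. The decoder returns $X$ on the input $\cA X=\cA(X'+E)$. Stability at $X'+E$ gives $\|X-X'\|_1\le(K+1)\|E\|_1$. The selected sketches are therefore $\theta h/(K+1)$-separated. They have norm at most $h$ and lie in a subspace of dimension at most $m_T$. Comparing volumes gives
\[
u^{h/2}\le\big(1+2(K+1)/\theta\big)^{m_T}.
\]
Since $\log u\ge\frac13\log(ep_T/d_T)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:escape}}

We first give a weighted form of Proposition~\ref{prop:tal}. Write $\KL(h\mid\omega)$ for the expected relative entropy of the conditional law of $h$ given $\omega$, with respect to the standard Gaussian law.

\begin{lemma}\label{lem:transport}
Let $h_1,\dots,h_N$ be random vectors and let $\omega_1,\dots,\omega_N$ be finitely valued random variables. Suppose that $\KL(h_{\le l}\mid\omega_{\le l})\le Kl$ for all $l$. Then there are standard Gaussian vectors $g_l$, with $g_l$ a function of $(\omega_{\le l},h_{\le l})$ and independent of $(\omega_{\le l},h_{<l})$, such that
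\[
\sum_l\tau_l^2\,\E\|h_l-g_l\|^2\le2K\sum_l\tau_l^2\qquad\text{for all fixed }\tau_1\ge\dots\ge\tau_N\ge0.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:tal} to $h_l$ conditionally on $(\omega_{\le l},h_{<l})$. This gives $g_l$ with $\E\|h_l-g_l\|^2\le2K_l$, where $K_l=\KL(h_l\mid\omega_{\le l},h_{<l})$. By convexity and the chain rule,
\[
\sum_{j\le l}K_j\le\sum_{j\le l}\KL(h_j\mid\omega_{\le l},h_{<j})=\KL(h_{\le l}\mid\omega_{\le l})\le Kl.
\]
Now use \eqref{eq:abel}.
\end{proof}

Let $\cT$ be the set of nonincreasing $\tau\in\R^n$ with $1/3\le\|\tau\|\le1$ whose entries are nonnegative multiples of $1/(4\sqrt n)$. Then $|\cT|\le2^{n+4\sqrt n}\le32^n$. By rounding down, every nonnegative nonincreasing vector with norm in $[1/\sqrt2,1]$ dominates some $\tau\in\cT$.

To prove the theorem, we may assume that $\cY$ is countable and nonempty. Write $w=w(\cY)$, so that $w^2\ge n$. Put $K=c_1m$ for a small constant $c_1$, and take $C$ so large that $K\ge144w^2$. Suppose, for a contradiction, that with probability at least $e^{-K}$ some $Y\in\cY$ has $\|YG^\top\|_F<c\sqrt m$. Let $Y=Y(G)$ be the first such matrix.

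By pigeonholing, there are a fixed $\tau\in\cT$ and a subevent of probability at least $e^{-2K}$ on which $\sigma_l(Y)\ge\tau_l$ for all $l$. From now on $G$ is conditioned on this subevent. The index $l$ ranges over the $N\le\min(n,p)$ positions with $\tau_l>0$. For a random sequence $a$, put
\[
\|a\|_\tau=\Big(\E\sum_l\tau_l^2a_l^2\Big)^{1/2}.
\]

\paragraph{Step 1: noisy observations of $Y$.} We construct orthonormal $q_1,\dots,q_N\in\R^p$ recursively. In the span of the top $l$ left singular vectors of $Y$, measurably choose a unit vector $x_l$ orthogonal to $Yq_1,\dots,Yq_{l-1}$. Put $v_l=Y^\top x_l/\|Y^\top x_l\|$. Then
\begin{equation}\label{eq:v}
v_l\perp q_1,\dots,q_{l-1},\qquad \tau_l|\ip{v_l}h|\le\|Yh\|\quad\text{for all }h.
\end{equation}
Consequently, any independent standard Gaussian vectors $g_1,\dots,g_N$, however they are coupled with $Y$, satisfy
\begin{equation}\label{eq:w}
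\|(\ip{v_l}{g_l})_l\|_\tau\le w.
\end{equation}

Let $y_l=\sqrt K\,v_l+\xi_l$, where $\xi_l$ is a fresh standard Gaussian vector. By convexity, $\KL(y_l\mid y_{<l})\le K/2$. Proposition~\ref{prop:tal}, applied conditionally on $y_{<l}$, gives $y_l=u_l+\xi_l'$ with $\E\|u_l\|^2\le K$. Here $u_l$ and $\xi'_l$ are functions of $y_{\le l}$, and the $\xi_l'$ are independent standard Gaussian vectors. Choose a unit vector $q_l\perp q_1,\dots,q_{l-1}$, as a Borel function of $y_{\le l}$, with $u_l\in\mathrm{span}(q_1,\dots,q_l)$.

Put $\theta_l=\ip{v_l}{q_l}$. By \eqref{eq:v}, $|\ip{v_l}{u_l}|\le|\theta_l|\,\|u_l\|$. Multiply the identity
\[
\sqrt K=\ip{v_l}{u_l}+\ip{v_l}{\xi_l'}-\ip{v_l}{\xi_l}
\]
by $\tau_l^2$, sum, and take expectations. Cauchy--Schwarz and \eqref{eq:w} give $\sqrt K\|\tau\|^2\le\sqrt K\|\tau\|\,\|\theta\|_\tau+2w\|\tau\|$. Hence
\begin{equation}\label{eq:theta}
\|\theta\|_\tau\ge1/6.
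\end{equation}

\paragraph{Step 2: the action of $G$ on the $q_l$.} Apply Gram--Schmidt to $Gq_1,\dots,Gq_N$ to obtain $o_1,\dots,o_N$. Let $P_l$ be the projection onto $\mathrm{span}(q_1,\dots,q_l)$. With fresh standard Gaussian vectors $\zeta_l$, put
\[
R_l=\ip{o_l}{Gq_l},\qquad h_l=(I-P_l)G^\top o_l+P_l\zeta_l.
\]
Since $P_lv_l=\theta_lq_l$, we have
\begin{equation}\label{eq:qr}
\theta_lR_l=\ip{v_l}{G^\top o_l}-\ip{v_l}{h_l}+\theta_l\ip{q_l}{\zeta_l}.
\end{equation}

Consider the reference law under which $G$, the $y_l$ and the $\zeta_l$ are all independent standard Gaussian. Keep the same functions $q_l(y_{\le l})$. Under this law the $q_l$ are independent of $G$. Extend them to an orthonormal basis and take the QR decomposition of $G$ in this basis. By Bartlett's decomposition, the $h_l$ are independent standard Gaussian vectors, and the $R_l$ are independent with $R_l^2\sim\chi^2_{m-l+1}$.

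Under the actual law, $v_l$ is a function of $(G,y_{<l})$. By the chain rule, the relative entropy of $(G,y_{\le l},\zeta_{\le l})$ with respect to the reference law is at most $2K+Kl/2\le3Kl$. In particular, Gram--Schmidt is almost surely well defined. Data processing gives $\KL(h_{\le l})\le3Kl$, so Lemma~\ref{lem:transport} applies with trivial $\omega_l$. Combining it with \eqref{eq:v}, \eqref{eq:w} and \eqref{eq:qr}, we obtain
\begin{equation}\label{eq:upper}
\|\theta R\|_\tau\le c\sqrt m+(w+\sqrt{6K})+1\le(c+3\sqrt{c_1})\sqrt m.
\end{equation}

Let $J_l$ count the indices $j\le l$ with $R_j<\sqrt m/2$. Since $N\le m/2$, each of these events has reference probability at most $e^{-c_2m}$, for an absolute $c_2>0$. The reference expectation of $e^{c_2mJ_l}$ is thus at most $2^l$. The variational formula for relative entropy gives $c_2m\,\E J_l\le3Kl+l\le4Kl$. Using \eqref{eq:abel}, \eqref{eq:theta} and $|\theta_l|\le1$, we get
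\[
\|\theta R\|_\tau^2\ge\frac m4\Big(\frac1{36}-\frac{4c_1}{c_2}\Big).
\]
This contradicts \eqref{eq:upper} when $c$ and $c_1$ are small. \qed

\section{Proof of Theorem~\ref{thm:matrix}}

Put $L=\lceil\log p\rceil$. We need a width estimate and three properties of a single Gaussian matrix.

\begin{lemma}\label{lem:width}
Let $n\le p$ and $R>0$. Let $\mathcal F$ be a family of at most $e^{CnL}$ matrices $F\in\R^{n\times p_1}$ whose columns $f_i$ have norm at most $2\sqrt n$. Let $\cY$ consist of the products $FZ$ of Frobenius norm one, with $F\in\mathcal F$ and $Z\in\R^{p_1\times p_2}$, for which some probability vector $\rho$ satisfies
\[
\sum_j|Z_{ij}|\le R\rho_i\ \text{ for all }i,\qquad\sum_i\rho_if_if_i^\top\preceq I.
\]
Then $w(\cY)\lesssim\sqrt n+R\sqrt L$.
\end{lemma}

\begin{proof}
By monotone convergence we may take $\cY$ finite, with a fixed triple $(F,Z,\rho)$ for each element. Let $l$ range from $1$ to $\lceil n/2\rceil$. For $\tau\in\cT$ put
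\[
\Phi_\tau(H)=\max_{Y\in\cY}\sum_l\tau_l\,\sigma_{2l-1}(YH^\top).
\]
The odd-numbered singular values carry at least half of the squared Frobenius norm. Hence $\max_Y\|YH^\top\|_F\le9\max_\tau\Phi_\tau(H)$. Each $\Phi_\tau$ is $1$-Lipschitz, so Gaussian concentration gives $w(\cY)\lesssim\sqrt n+\max_\tau\E\Phi_\tau$.

Fix $\tau$, and let $Y=FZ$ attain $\Phi_\tau(H)$. We choose orthonormal sequences $x_l,o_l\in\R^n$ recursively. Restricted on the two sides to the orthogonal complements of $x_{<l}$ and $o_{<l}$, the matrix $YH^\top$ has norm at least $\sigma_{2l-1}(YH^\top)$. Fix $1/4$-nets, of size at most $9^n$, in the unit spheres of these complements. We can then choose net points with
\[
x_l^\top YH^\top o_l\ge\tfrac12\sigma_{2l-1}(YH^\top).
\]

Let $h_l=H^\top o_l$ and $\omega_l=(x_l,o_l)$, and include $F$ in $\omega_l$ when $l=L$. The variable $\omega_{\le l}$ is a function of $H$ with $e^{O(nl)}$ values, so $\KL(H\mid\omega_{\le l})\lesssim nl$. For fixed orthonormal $o_{\le l}$, the map $H\mapsto h_{\le l}$ sends the standard Gaussian law to the standard Gaussian law. Hence $\KL(h_{\le l}\mid\omega_{\le l})\lesssim nl$. Take the vectors $g_l$ of Lemma~\ref{lem:transport}. Since $\sum_l\|Y^\top x_l\|^2\le1$, Cauchy--Schwarz gives
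\[
\tfrac12\E\Phi_\tau\le C\sqrt n+\E\sum_{i,j}Z_{ij}\sum_lc_{il}g_{lj},\qquad c_{il}=\tau_l\ip{f_i}{x_l}.
\]

Put $V_i=\sum_lc_{il}^2$. Then $V_i\le4n$ and $\sum_i\rho_iV_i\le1$, so $\sum_{i,j}|Z_{ij}|\sqrt{1+V_i}\le\sqrt2R$. It remains to show that
\[
\E\max_{i,j}\frac{|\sum_lc_{il}g_{lj}|}{\sqrt{1+V_i}}\lesssim\sqrt L.
\]
By Cauchy--Schwarz, the terms with $l<L$ contribute at most $\E\max_j(\sum_{l<L}g_{lj}^2)^{1/2}\lesssim\sqrt L$.

For $l\ge L$, the coefficient $c_{il}$ is a function of $\omega_{\le l}$. Thus $N_{ij}=\sum_{l\ge L}c_{il}g_{lj}$ satisfies $\E\exp(\lambda N_{ij}-\lambda^2V_i/2)\le1$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1)$, as in \citep{pena}, gives
\[
\E\exp\Big(\frac{N_{ij}^2}{2(1+V_i)}\Big)\le\sqrt{1+4n}.
\]
By Jensen's inequality, $\E\max_{i,j}N_{ij}^2/(1+V_i)\le2\log(p^2\sqrt{1+4n})\lesssim L$.
\end{proof}

\begin{lemma}\label{lem:A}
Let $A\in\R^{n\times p_1}$ have independent $\mathcal N(0,1/n)$ entries, where $n\ge CL$. Put $s=\lfloor cn/L\rfloor$, and let $A_J$ be the submatrix with columns in $J$. With probability at least $1-Ce^{-cn}$, the following hold.
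\begin{enumerate}
\item[(a)] All $s$-sparse $z$ satisfy $\frac12\|z\|\le\|Az\|\le2\|z\|$. All $z$ satisfy $\|Az\|\le2\|z\|+2\|z\|_1/\sqrt s$.
\item[(b)] Every set $J_0$ with $|J_0|\le n/4$ lies in a set $J$ with $|J|\le n/2$ such that all $z$ supported outside $J$ satisfy
\[
\|z\|\le4\,\mathrm{dist}(Az,\mathrm{range}\,A_J)+9\|z\|_1/\sqrt s.
\]
\item[(c)] For every $J$ with $|J|\le n/2$, at most $CL$ singular values of $A_J$ are below $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part of (a) is the restricted isometry property. For the second, split $z$ into blocks $z_0,z_1,\dots$ of size $s$ in order of decreasing magnitude, and use $\sum_{j\ge1}\|z_j\|\le\|z\|_1/\sqrt s$.

For (b), let $P_J^\perp$ project onto the orthogonal complement of $\mathrm{range}\,A_J$. Call a set $U$ \emph{deficient for $J$} if $U\cap J=\emptyset$, $1\le|U|\le s$ and $\sigma_{\min}(P_J^\perp A_U)<1/4$. Suppose that $|J|\le n/2$ and $s\le n/100$. Conditionally on $A_J$, a fixed $U$ is deficient with probability at most
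\[
\exp\big(-(\sqrt{n/2}-\sqrt s-\sqrt n/4)^2/2\big)\le e^{-n/16}.
\]
Start from $J_0$ and adjoin deficient sets as long as possible. Put $a=\lfloor|J_0|/s\rfloor+1$. Before each of the first $a$ steps, the current set has size at most $2|J_0|$. For a given $a$, there are at most $(p+1)^{2as}$ choices of $J_0$ and the first $a$ sets. Each choice is a valid run with probability at most $e^{-an/16}$. Summing over $a\ge1$ shows that, except with probability $Ce^{-cn}$, every run stops in fewer than $a$ steps. Its final set $J$ satisfies $\|z_0\|\le4\|P_J^\perp Az_0\|$ for all $s$-sparse $z_0$ supported outside $J$. The block decomposition and (a) now give (b).

For (c), fix $J$. The event $\sigma_{\min}(A_J)\ge1/4$ has probability at least $1/2$. A matrix with $\ell$ singular values below $1/8$ is at Frobenius distance at least $\sqrt\ell/8$ from this event. By Gaussian concentration, this has probability at most $e^{-n\ell/128}$. A union bound over at most $(p+1)^n$ sets finishes the proof.
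\end{proof}

We now prove the theorem. By symmetry, assume $m_1\le m_2=:m$, and write $B=A_2$. Let $A$ consist of the first $n=\lfloor c_0m_1\rfloor$ rows of $A_1$, divided by $\sqrt n$, where $c_0$ is a small constant. Denote its columns by $a_i$, and assume the conclusions of Lemma~\ref{lem:A}. We will apply Theorem~\ref{thm:escape} twice, each time to a class that does not depend on the null vector.

Let $AZB^\top=0$ and $\|Z\|_1=1$. Let $\rho_i$ and $\kappa_j$ be the $\ell_1$ norms of the rows and columns of $Z$. We write $D_\alpha$ for the diagonal matrix with diagonal $\alpha$.

\paragraph{Step 1: row prices.} Put $M=AD_\rho A^\top$, so $\mathrm{tr}\,M\le4$. Let $\lambda=C_1/n\le1$ for a large constant $C_1$. Apply Proposition~\ref{prop:cnw}, with $K=4/\lambda$, to the matrix with rows $\sqrt{\rho_i}\,a_i^\top(M+\lambda I)^{-1/2}$. This gives $\alpha'\ge0$ with at most $n/4$ nonzeros and
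\[
-\tfrac12(M+\lambda I)\preceq AD_{\alpha'}A^\top-M\preceq\tfrac12(M+\lambda I).
\]
Taking traces and using $\|a_i\|\ge1/2$ shows that $\sum_i\alpha_i'\lesssim1$. Round each $2\alpha'_i$ up to a multiple $\alpha_i$ of $1/n$. Then
\[
\sum_i\alpha_i\lesssim1,\qquad M\preceq\hat M:=AD_\alpha A^\top+\lambda I.
\]
There are at most $(Cnp)^n=e^{O(nL)}$ possible vectors $\alpha$. The matrices $F=\hat M^{-1/2}A$ therefore form a family as in Lemma~\ref{lem:width}, which depends only on $A$. Moreover, $FD_\rho F^\top\preceq I$.

Take $R=c\sqrt{m/L}$ in that lemma. If $c$ and $c_0$ are small, Theorem~\ref{thm:escape} applies to $B$, conditionally on $A$. Except with probability $e^{-cm}$, no $Y\in\cY$ satisfies $YB^\top=0$. If $\|FZ\|_F\ge1/R$, then $FZ/\|FZ\|_F$ would be such a matrix. Hence $\|FZ\|_F^2\lesssim L/m$.

Put $U=\hat M^{-1}AZ$, $W=D_\alpha^{1/2}A^\top U$ and $N=Z-D_\alpha^{1/2}W$. Then $AN=\lambda U$ and $\|W\|_F^2+\lambda\|U\|_F^2=\|FZ\|_F^2$. Therefore
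\begin{equation}\label{eq:rows}
\|W\|_F^2\lesssim L/m,\qquad\|AN\|_F^2\lesssim L/(nm).
\end{equation}
The matrices $N$ and $Z$ agree outside the rows in $J_0=\mathrm{supp}\,\alpha$.

\paragraph{Step 2: column prices and the global price.} Put $\beta_j=\kappa_j+1/m$ and $N_0=ND_\beta^{-1/2}$. Then $\sum_j\kappa_j^2/\beta_j\le1$, and $\|AN_0\|_F^2\lesssim L/n$ by \eqref{eq:rows}.

Take $J\supseteq J_0$ from Lemma~\ref{lem:A}(b). Split $N_0=N_1+N_2$ into its rows outside and inside $J$. Column $j$ of $N_1$ has $\ell_1$ norm at most $\kappa_j/\sqrt{\beta_j}$, and the columns of $AN_2$ lie in $\mathrm{range}\,A_J$. Applying (b) and then (a) to each column gives
\[
\|N_1\|_F^2\lesssim\|AN_0\|_F^2+1/s\lesssim L/n,\qquad\|AN_1\|_F^2\lesssim L/n.
\]
It follows that $\|AN_2\|_F^2\lesssim L/n$. By (c), $N_2$ is within Frobenius distance $8\|AN_2\|_F$ of a matrix of rank at most $\ell=\lceil CL\rceil$. Thus $\sum_{l>\ell}\sigma_l(N_0)^2\lesssim L/n$.

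\paragraph{Step 3: the low-rank part.} Put $Q=D_\beta+W^\top W$ and $N'=NQ^{-1/2}$. Both $D_\beta^{1/2}Q^{-1/2}$ and $WQ^{-1/2}$ are contractions. Hence
\[
\sum_{l>\ell}\sigma_l(N')^2\lesssim L/n,\qquad\|AN'\|_F^2\lesssim L/n.
\]
Let $V\in\R^{p_2\times\ell}$ hold the top right singular vectors of $N'$, padded with zero columns if necessary. Put $Y_*=(N'V)^\top$. For every $H\in\R^{\ell\times p_1}$ with columns $h_i$,
\[
\|Y_*H^\top\|_F\le\|HZD_\beta^{-1/2}\|_F+\|HD_\alpha^{1/2}\|_F\le C_2\max_i\|h_i\|.
\]

Let $R'=c\sqrt{n/L}$. Let $\cY'$ be the set of $Y\in\R^{\ell\times p_1}$ of Frobenius norm one with $\|YH^\top\|_F\le R'\max_i\|h_i\|$ for all $H$. This set is deterministic, and $w(\cY')^2\lesssim R'^2L$. For small $c$, Theorem~\ref{thm:escape} applies to $\sqrt nA$. Except with probability $e^{-cn}$, it gives $\|YA^\top\|_F\gtrsim1$ on $\cY'$.

Either $\|Y_*\|_F\le C_2/R'$, or $Y_*/\|Y_*\|_F\in\cY'$ and so $\|Y_*\|_F\lesssim\|AN'\|_F$. In both cases $\|Y_*\|_F^2\lesssim L/n$. Adding the tail gives
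\begin{equation}\label{eq:cols}
\|N'\|_F^2\lesssim L/n.
\end{equation}

\paragraph{Step 4: summing the prices.} Let $\Omega$ be admissible, and let $S$ be the sign pattern of $Z_\Omega$. Then
\[
\|Z_\Omega\|_1=\ip{D_\alpha^{1/2}S}{W}+\ip{SQ^{1/2}}{N'}.
\]
Lemma~\ref{lem:lp} with row prices $\alpha_i$ gives $\|D_\alpha^{1/2}S\|_F^2\lesssim d_2$. With column prices $\kappa_j$ and global price $1/m$, it gives $\|SD_\beta^{1/2}\|_F^2\le d_1+k/m$. The Schur test gives $\|S\|_{\rm op}^2\le d_1d_2$, so $\|SW^\top\|_F^2\lesssim d_1d_2L/m\lesssim d_1$. Therefore $\|SQ^{1/2}\|_F^2\lesssim d_1+k/m$. By \eqref{eq:rows} and \eqref{eq:cols},
\[
\|Z_\Omega\|_1\lesssim\Big(\frac{d_1L}{m_1}+\frac{d_2L}{m_2}+\frac{kL}{m_1m_2}\Big)^{1/2}.
\]
If the constant in the theorem is large enough, then $\|Z_\Omega\|_1\le1/6$. Every $Z\in\ker\cA$ satisfies $AZB^\top=0$, so Lemma~\ref{lem:nsp} completes the proof. \qed

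\section{Proof of Corollary~\ref{cor:memory}}

By duality,
\[
\min_W\|\cA^\top W-\mathbf 1_\Omega\|_\infty=\max\{\ip{\mathbf 1_\Omega}{Z}:Z\in\ker\cA,\ \|Z\|_1\le1\}.
\]
The proofs of Theorems~\ref{thm:tensor} and~\ref{thm:matrix} bound the right side by $1/6$. \qed

\end{document}
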